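# Playing with and against Hedge on a network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each round a player routes one unit of traffic through a network, and an adversary spreads at most one unit of penalty over the links. Anagnostou and Lambrou studied Hedge in this game for parallel links, with routing and interdiction as the intended applications. We treat every network and every player. We define the *interdiction dimension* $d$ of a network with $n$ links, and prove that for $T\ge n^4$ rounds the minimax regret lies between $\frac1{10}\sqrt{Td}$ and $O(\sqrt{Td\log n})$. We also find the exact worst loss rate of Hedge and the leading constant of its regret. This gives a necessary and sufficient condition for Hedge to be optimal up to a constant factor. On the $m\times m$ grid the minimax regret is $\Theta(\sqrt{T\log m})$, while the best tuned Hedge suffers $\Theta(\sqrt{Tm})$. On some networks, i.i.d. adversaries miss the minimax regret by a polynomial factor.

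## 1 Introduction

### 1.1 The game model

A network is a directed multigraph with $n$ links, a source $s$ and a destination $z$. The player's options form the set $\mathcal P$ of simple paths from $s$ to $z$. We assume $N=|\mathcal P|\ge2$. A *cut* is the set of links leaving a vertex set $U$ with $s\in U$ and $z\notin U$. The size of a smallest cut is $k$.

In round $t=1,\dots,T$ the player bets a probability distribution $p^t$ on $\mathcal P$. The adversary then announces link penalties that satisfy

$$\ell^t_e\ge0,\qquad \sum_e\ell^t_e\le1. \tag{1}$$

We write $\ell(P)=\sum_{e\in P}\ell_e$. The player loses $\sum_Pp^t(P)\ell^t(P)$. For $N$ parallel links this is the game of [AL18].

### 1.2 A fair game interpretation

A player who divides the bet equally among $k$ link-disjoint paths loses at most $1/k$. An adversary who hits a random link of a minimum cut inflicts at least $1/k$ on average [WW95]. A payment of $1/k$ per round therefore makes the game fair.

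The best path in hindsight never shows a deficit in this fair game, and it may show a large profit. The *regret* is the amount by which the player falls short of that path.

### 1.3 The player's hand and Hedge

Put $L^t=\ell^1+\dots+\ell^t$. Hedge [FS97], with parameter $0<\beta<1$ and equal initial weights, bets $p^t(P)\propto\beta^{L^{t-1}(P)}$. We ask how badly Hedge can do under (1), and how much better another player can do.

### 1.4 Overview of previous results

Anagnostou and Lambrou [AL18] describe the worst penalties for Hedge, mainly with two options. Their adversary steers the weights to a geometric profile and then rotates. Optimal play against Hedge and related learners in matrix games is studied in [GM23, ADD24, SV26], and sharp lower bounds for Hedge without a budget are given in [GPS17].

For $N$ parallel links and long games, Kwon and Perchet [KP16] show that the minimax regret has order $\sqrt{T\ln N/N}$. On a general network, the small-loss bound for Hedge [FS97, TW03] gives a regret of order $\sqrt{T\ln N/k}$. The small-loss bounds of [KV05, KWK10] replace $\ln N$ by the maximum path length times $\ln n$.

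Fan et al. [FMJ+25] prove that Hedge is minimax optimal for paths in acyclic networks when the only restriction is that path losses lie in $[-1,1]$. We know of no characterization of the minimax regret of a given network under the budget (1). The bounds just quoted turn out to be polynomially too large.

### 1.5 New contributions

1. We determine the minimax regret of every network within a factor $O(\sqrt{\log n})$ (Theorem 1). For grids and complete graphs our bounds match up to a constant.
2. We show that an exactly optimal adversary selects a cut in each round and hits a uniformly random link of it (Lemma 3).
3. We find the worst loss rate and the asymptotic regret of Hedge (Theorem 2). For $k\ge2$ we characterize the families of networks on which Hedge is optimal up to a constant (Corollary 1).
4. We give a player that solves one convex flow problem per round. It is optimal within $O(\sqrt{\log n})$ whenever every link has a parallel backup (Theorem 3).
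5. We show that i.i.d. adversaries can be polynomially weaker than general ones, and that the minimax regret is NP-hard to approximate within $n^{1/2-\epsilon}$ (Examples 4 and 5).

Several of our methods have known sources. The dimension is modelled on that of Littlestone [Lit88], and Section 6 adapts the expert construction of [BPS09] and the chaining of [ABD+21]. A path acts as a partial concept [AHHM21] on cuts: it labels a cut by the link at which it crosses, provided that it crosses only once. The argument must also retain the small variance of large cuts and control the paths that cross a cut repeatedly.

## 2 The regret maximization problem

### 2.1 Problem formulation

For link weights $y\ge0$, let $H(y)=\min_Py(P)$ be the length of a shortest path.

**Problem 1.** Given a network and $T$, find
$$R_T=\min_{\text{player}}\ \max_{\ell^1,\dots,\ell^T}\Big[\sum_{t=1}^T\sum_Pp^t(P)\ell^t(P)-H(L^T)\Big],$$
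where the penalties satisfy (1) and $p^t$ may depend on $\ell^1,\dots,\ell^{t-1}$. $\Box$

### 2.2 The interdiction dimension

Let $V\subseteq\mathcal P$ be nonempty. An *interdiction tree* for $V$ is a finite rooted tree with two properties.

- Each inner node $v$ carries a cut $C_v$ and has $j_v\ge2$ children, labelled by distinct links of $C_v$.
- Each branch from the root to a leaf has a *witness* $P\in V$. This means that, for every inner node $v$ on the branch, $P\cap C_v$ consists of exactly the label of the next node.

The **interdiction dimension** of the network is

$$d=\max_{\text{trees for }\mathcal P}\ \min_{\text{branches}}\ \sum_v\frac{\ln j_v}{|C_v|}.$$

Each choice of route thus counts with its information content, divided by the number of links that the adversary must cover in order to test it.

We also need a version for a single scale. Put

$$M_K(V)=\max_{\text{trees for }V\text{ with all }|C_v|\le K}\ \min_{\text{branches}}\ \sum_v\ln j_v,$$

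with $M_K(\emptyset)=-\infty$ and $M_K=M_K(\mathcal P)$. A *scale* is a power of two $K$ with $k\le K<2n$. Set

$$d^+=\sum_{\text{scales }K}\frac{M_K}{K},\qquad \gamma=\frac{kd}{\ln N}.$$

**Theorem 1.** There is an absolute constant $c$ such that, for every network and every $T\ge n^4$,
$$\tfrac1{10}\sqrt{Td}\ \le\ R_T\ \le\ c\sqrt{Td^+}.$$
Moreover, $d^+\le d\cdot\min\{\log_2(4n/k),\ \log_2(8/\gamma)\}$. $\Box$

The lower bound is proved in Section 5 and the upper bound in Section 6. The last assertion is part of the next lemma.

For $e\in P$, let $\kappa(P,e)$ be the least size of a cut $C$ with $P\cap C=\{e\}$. Such a cut exists: take for $U$ the vertices of $P$ up to the tail of $e$. The *$K$-skeleton* of $P$ is $\{e\in P:\kappa(P,e)\le K\}$. Let $S_K$ be the number of distinct $K$-skeletons.

**Lemma 1.**

- (a) $M_K\le\ln S_K\le\ln N\le n\ln2$, and $d\le\ln N/\max(k,2)$.
- (b) $M_K\ge\ln2$ for $K\ge n$. In particular $0<\gamma\le1$.
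- (c) The last assertion of Theorem 1 holds.

*Proof.* (a) Suppose that two branches separate at $v$. The label chosen by the first belongs to the skeleton of its witness, and does not belong to the other witness. So a tree with cuts of size at most $K$ has at most $S_K$ leaves. Descending always to the child with the fewest leaves gives a branch with $\sum\ln j_v\le\ln S_K$. The bound on $d$ follows because $|C_v|\ge\max(k,2)$.

(b) Take two distinct paths, and let $U$ be the vertex set of their common initial segment. Each leaves $U$ once, and they use different links to do so.

(c) Every term of $d^+$ is at most $d$, and there are at most $\log_2(4n/k)$ scales. Also, at most $1+\log_2(1/\gamma)$ scales satisfy $K\le k/\gamma$. By (a), the others contribute at most $2\gamma\ln N/k=2d$. $\Box$

## 3 First results

### 3.1 Level cuts

The following is the classical duality between shortest paths and packings of cuts.

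**Lemma 2.** Let $y\ge0$.

- (a) There are numbers $\lambda_C\ge0$, indexed by cuts, with $\sum_C\lambda_C=H(y)$ and $\sum_{C\ni e}\lambda_C\le y_e$ for all $e$.
- (b) Every shortest path $P$ satisfies $\sum_{e\in P}\kappa(P,e)y_e\le\sum_ey_e$.

*Proof.* For $0\le r<H(y)$, let $C_r$ be the cut leaving the set of vertices within distance $r$ of $s$. A link $e$ belongs to $C_r$ for a set of $r$ of measure at most $y_e$. This gives (a).

A shortest path meets each $C_r$ once, and it does so in its link $e$ for a set of $r$ of measure exactly $y_e$. Integrating $|C_r|$ over $r$ gives (b). $\Box$

### 3.2 Iterative properties of the optimal solution

A *cut strategy* chooses a cut $C_t$ as a function of $e_1,\dots,e_{t-1}$. It then draws $e_t$ uniformly from $C_t$ and puts the whole penalty on $e_t$. The next lemma combines Lemma 2 with minimax duality, used as in [AABR09].

**Lemma 3.** For every $T$,
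$$R_T=\max_{\text{cut strategies}}\mathbb E\Big[\sum_{t=1}^T\frac1{|C_t|}-H(L^T)\Big]. \tag{2}$$

*Proof.* Define $F_0=-H$ and

$$F_{t+1}(L)=\max_C\frac1{|C|}\Big(1+\sum_{e\in C}F_t(L+\mathbf 1_e)\Big).$$

The right side of (2) is $F_T(0)$. By induction, $F_t$ is convex and nonincreasing in $L$. Every path meets the cut leaving $\{s\}$ exactly once, and this cut shows that $F_1\ge F_0$. Hence $F_{t+1}\ge F_t$ for all $t$.

We show by induction that $F_t(L)$ is the value of the game with cumulative penalties $L$ and $t$ rounds left. If this holds for $t$, then the value for $t+1$ is

$$\min_p\max_\ell\Big[\sum_Pp(P)\ell(P)+F_t(L+\ell)\Big].$$

By convexity we may restrict $\ell$ to zero and the unit vectors. The minimax theorem turns the value into

$$\max_{y\ge0,\ \sum y_e\le1}\Big[H(y)+F_t(L)+\sum_ey_e\big(F_t(L+\mathbf 1_e)-F_t(L)\big)\Big].$$

The choices $y=\mathbf 1_C/|C|$ show that this is at least $F_{t+1}(L)$.

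Conversely, apply Lemma 2(a) to any $y$. The differences in the last sum are nonpositive, so the bracket is at most

$$F_t(L)+\sum_C\lambda_C|C|\,\big(F_{t+1}(L)-F_t(L)\big).$$

This is at most $F_{t+1}(L)$, since $\sum_C\lambda_C|C|\le1$. $\Box$

Fractional penalties help against Hedge [AL18]. By Lemma 3 they do not raise the minimax regret.

## 4 Rotating schemes

Put $\eta=\ln(1/\beta)$ and $g(x)=(1-\beta^x)/(1-\beta)$. Let $R_T^{\rm H}$ be the infimum over $\beta$ of the worst regret of Hedge. In this section the network is fixed and $T\to\infty$.

Our adversary runs the rotation of [AL18] on a minimum cut. As in [GPS17], it ends by isolating one option.

**Theorem 2.**

- (a) For each $\beta$, the worst total loss of Hedge is $\displaystyle T\,\frac{1-\beta^{1/k}}{1-\beta}+O(1)$.
- (b) If $k\ge2$, then $\displaystyle R_T^{\rm H}=(1+o(1))\,\frac{\sqrt{2T(k-1)\ln N}}{k}$.

*Proof.* Let $h_t$ be the loss of Hedge in round $t$. Put $W_t=\frac1N\sum_P\beta^{L^t(P)}$ and $L^*=H(L^T)\le T/k$. Convexity of $\beta^x$ on $[0,1]$ gives

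$$\beta^{h_t}\le W_t/W_{t-1}\le1-(1-\beta)h_t. \tag{3}$$

**Upper bounds.** We have $W_T^{1/T}\ge\beta^{L^*/T}N^{-1/T}\ge\beta^{L^*/T}-(\ln N)/T$. Applying the AM–GM inequality to (3) gives

$$\sum_th_t\le Tg(L^*/T)+\frac{\ln N}{1-\beta}.$$

This proves the upper bound in (a).

For (b), use $g(x)-x=\eta x(1-x)/2+O(\eta^2)$, which holds uniformly on $[0,1]$ as $\eta\to0$. Since $L^*/T\le1/k\le1/2$, the regret is at most
$$\frac{\eta T(k-1)}{2k^2}+\frac{\ln N}{\eta}+O(1+\eta^2T).$$
Optimizing $\eta$ gives the upper bound.

**Transitional phase.** Let $\{a_1,\dots,a_k\}$ be a minimum cut. Let $\mathcal P_i$ consist of the paths that meet it only in $a_i$. By Menger's theorem each $\mathcal P_i$ is nonempty.

For a parameter $\Delta\ge1$, give $a_i$ the total penalty $\Delta+(\ln|\mathcal P_i|)/\eta+(i-1)/k$. This takes $O(\Delta+1/\eta)$ rounds. It leaves $\mathcal P_i$ with total weight $\beta^{\Delta+(i-1)/k}$.

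**Rotational phase.** Hit $a_1,\dots,a_k$ cyclically for $m$ cycles. In each round, the class being hit holds the share

$$\frac1{1+\beta^{1/k}+\dots+\beta^{(k-1)/k}}=g(1/k)$$

of the weight of $\bigcup_i\mathcal P_i$.

During cycle $u+1$ this union has weight at least $\beta^{\Delta+u+1}$. Any other path crosses the cut at least twice, so its weight is at most $\beta^{2(\Delta+u)}$. Hence $h_t\ge g(1/k)-N\beta^{\Delta+u-1}$.

Put $\epsilon=kN\beta^{\Delta-1}/(1-\beta)$. The loss of this phase is at least $km\,g(1/k)-\epsilon$. Taking $\Delta=1$ proves (a).

**Closing phase.** For (b), finally choose a shortest path and give penalty $\Delta$ to every link outside it. Every other path contains such a link, so $W_T\le\beta^{L^*}(1/N+\beta^\Delta)$.

During the rotation, $-\eta^{-1}\ln W_t$ increases by at most $m+\eta^{-1}\ln(1+N\beta^{\Delta-1})\le m+\epsilon$. In all other rounds we use the left side of (3). The regret is therefore at least

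$$km\big(g(1/k)-1/k\big)-\eta^{-1}\ln(1/N+\beta^\Delta)-2\epsilon.$$

If $\eta\ge T^{-2/3}$, take $\Delta=T^{3/4}$ and $km=T-O(T^{3/4})$. Uniformly in such $\eta$, the regret is then at least

$$(1-o(1))\Big[T\big(g(1/k)-1/k\big)+\frac{\ln N}{\eta}\Big]-o(1).$$

The quantity $g(1/k)-1/k$ increases with $\eta$, and is asymptotic to $\eta(k-1)/(2k^2)$ as $\eta\to0$. Minimizing over $\eta$ gives the required bound.

If $\eta<T^{-2/3}$, use only the closing phase, with $\Delta=T^{2/3}$. Then $L^*=0$ and $W_T\le(1+\beta^\Delta)/2\le1-\eta\Delta/4$. By (3) the regret is at least $T^{2/3}/4$. $\Box$

Theorems 1 and 2 together decide when Hedge should be used. The criterion has no logarithmic gap.

**Corollary 1.** Let $k\ge2$. For all sufficiently large $T$, the ratio $R_T/R_T^{\rm H}$ lies between absolute constant multiples of $\sqrt\gamma$ and $\sqrt{\gamma\log_2(8/\gamma)}$. Hence, on a family of such networks, Hedge is asymptotically optimal up to a uniform constant if and only if $kd/\ln N$ is bounded away from zero. $\Box$

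## 5 Solutions with binary penalties

We prove the lower bound of Theorem 1. Fix a tree that attains $d$, and put $w_v=\ln j_v/|C_v|$. A node together with its children is itself an interdiction tree, so $w_v\le d$.

The adversary walks down from the root. It stops as soon as the weights of the nodes played add up to at least $d$, so their sum lies in $[d,2d]$. All later penalties are zero.

At a node $v$ it holds a knockout tournament among $2^b$ of the labels of the children, where $b=\lfloor\log_2j_v\rfloor$.

1. Each of the $b$ stages lasts $\tau_v=\lfloor T/(3d|C_v|)\rfloor$ rounds.
2. In every round a uniformly random link of $C_v$ is hit.
3. In each match, the link hit less often during that stage advances. Ties are decided by a fair coin.
4. The walk continues to the child labelled by the champion.

We have $0.72\ln j_v\le b\le1.45\ln j_v$, so the walk takes at most $T$ rounds. By Lemma 1(a), $T\ge n^4\ge3dn^2$. Thus $\tau_v\ge|C_v|$ and $\tau_v\ge T/(6d|C_v|)$.

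Let $X$ and $X'$ be the numbers of hits in one match. Then $Y=X-X'$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $\sigma^2=2\tau_v/|C_v|\ge1$, and $\mathbb EY^4\le\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma^3/\sqrt{\mathbb EY^4}\ge\sigma/2$. Therefore

$$\mathbb E\min(X,X')\le\frac{\tau_v}{|C_v|}-\frac\sigma4 .$$

Given the history up to the end of a stage, all winners of that stage are equally likely to become champion. The same bound therefore holds for the champion's expected number of hits in each stage.

Every path meets $C_v$, so the player's expected loss in a stage is at least $\tau_v/|C_v|$. At node $v$, the player's expected loss thus exceeds the champion's expected hits by at least

$$\frac{b\sigma}4\ \ge\ \frac{0.72\ln j_v}{4|C_v|}\sqrt{\frac T{3d}}\ \ge\ \frac{w_v}{10}\sqrt{\frac Td}.$$

Take a witness of any branch that extends the walk. It meets each cut played only in the champion, so its loss is exactly the sum of the champions' hits. Adding over the nodes played gives $R_T\ge\frac1{10}\sqrt{Td}$. $\Box$

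## 6 How to bound the optimal regret

### 6.1 Introductory remarks

Fix a cut strategy that attains (2). Write $\omega=(e_1,\dots,e_T)$, and let $P^*=P^*(\omega)$ be a shortest path for $L^T$.

Call $t$ a *$K$-round* if $K/2<|C_t|\le K$. This is known before $e_t$ is drawn, and every round belongs to exactly one scale. Put

$$Z_K=\sum_{K\text{-rounds}}\Big(\frac1{|C_t|}-\mathbf 1\{e_t\in P^*\}\Big).$$

Then $R_T=\sum_K\mathbb EZ_K$. Let $\tau_K$ be the expected number of $K$-rounds. All implied constants in this section are absolute.

**Lemma 4.** For $T\ge2$,
$$\mathbb EZ_K\le O\big(\sqrt{M_K\tau_K/K}+\ln N\,\ln^3T\big).$$

We prove this in Sections 6.2 and 6.3, using a standard change of measure. Let $\pi$ be a distribution on a countable set, and suppose that $\mathbb E\,e^{Y(\omega,\theta)}\le1$ for every fixed $\theta$. If $\theta$ is now drawn from a law $\nu_\omega$ that depends on $\omega$, then

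$$\mathbb E\,Y(\omega,\theta)\le\mathbb E\ln\frac{\nu_\omega(\theta)}{\pi(\theta)}. \tag{4}$$

Indeed $\mathbb E[e^Y\pi(\theta)/\nu_\omega(\theta)]\le1$, and Jensen's inequality applies.

Fix $K$, and write $M=M_K$ and $\tau=\tau_K$. If $\tau\le2M$, then $\mathbb EZ_K\le\tau\le2\ln N$ and we are done. So assume that $\alpha=M/\tau<1/2$.

### 6.2 Forecasting the crossing link

For $V\subseteq\mathcal P$ and $e\in C$, put $V[C,e]=\{P\in V:P\cap C=\{e\}\}$. If $|C|\le K$, rank the links of $C$ by decreasing $M_K(V[C,e])$, breaking ties in a fixed way.

If $e$ has rank $r\ge2$ and $V[C,e]\ne\emptyset$, then

$$M_K(V[C,e])\le M_K(V)-\ln r. \tag{5}$$

To see this, place $C$ at a root whose children are the first $r$ links, and attach an optimal tree to each child.

A *code* is a sequence $(r_1,\dots,r_T)$ of positive integers. It defines a forecaster that keeps a set $V$, initially $\mathcal P$. In the $i$-th $K$-round, say round $t$, the forecaster names the link $f_t\in C_t$ of rank one. If $2\le r_i\le|C_t|$, it then replaces $V$ by $V[C_t,e]$, where $e$ has rank $r_i$. For a fixed code, $f_t$ depends only on $e_1,\dots,e_{t-1}$.

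Let $\pi$ make the entries of the code independent. Each entry equals $1$ with probability $1-\alpha$, and equals $r\ge2$ with probability $\alpha/(r(r-1))$.

Call a $K$-round *bad* if $|P^*\cap C_t|\ge2$. Call it a *mistake* of a forecaster if $P^*\cap C_t=\{e\}$ with $e\ne f_t$. Let $B$ be the expected number of bad rounds.

If $M>0$, put $J=\lceil\log_2(1/\alpha)\rceil$. In this case $M\ge\ln2$, so $J=O(\ln T)$. If $M=0$, put $J=0$. Set $q_0=0$, and $q_j=\min(1,2^j\alpha)$ for $1\le j\le J$.

Given $\omega$, we draw independent codes of levels $j=0,\dots,J$, entry by entry.

- At a mistake, with probability $q_j$, the entry is the rank of the true crossing link. We call this a *correction*.
- In all other cases, the entry of a $K$-round is $1$.
- Entries beyond the last $K$-round are drawn as in $\pi$.

Write $f_t^j$ for the resulting forecasts. At every level $P^*$ remains in $V$. By (5), the ranks used in corrections satisfy $\sum\ln r_i\le M$, so there are at most $M/\ln2$ corrections. We draw three conclusions.

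**(i)** *Level $j$ makes at most $3\cdot2^{-j}\tau$ mistakes in expectation.* This is clear for $j=0$. For $j\ge1$, the expected number of corrections is $q_j$ times the expected number of mistakes, and $q_j\ge2^{j-1}M/\tau$.

**(ii)** *Level $J$ makes at most $M/\ln2$ mistakes.* If $M>0$, then $q_J=1$. If $M=0$, then (5) excludes mistakes.

**(iii)** *The conditional law $\nu^j_\omega$ of the code of level $j$ satisfies $\mathbb E\ln(\nu^j_\omega/\pi)\le(j+4)M$.* A $K$-round with entry $1$ contributes at most $-\ln(1-\alpha)\le2\alpha$ to the logarithm. A correction contributes $\ln(q_jr_i(r_i-1)/\alpha)\le j\ln2+2\ln r_i$. The expected total is at most $2\alpha\tau+jM+2M$.

### 6.3 Estimation of the errors

With all sums over $t$ restricted to $K$-rounds, write

$$Z_K=\sum_t\Big(\frac1{|C_t|}-\mathbf 1\{e_t=f_t^0\}\Big)+\sum_{j=1}^JA_j+A_*,$$

where

$$A_j=\sum_t\big(\mathbf 1\{e_t=f_t^{j-1}\}-\mathbf 1\{e_t=f_t^j\}\big),\qquad A_*=\sum_t\big(\mathbf 1\{e_t=f_t^J\}-\mathbf 1\{e_t\in P^*\}\big).$$

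Level zero never changes $V$, so the first sum has mean zero.

**Adjacent levels.** Let $D_j$ count the rounds in which levels $j-1$ and $j$ disagree. Fix both codes and $0<\lambda\le1$. In a round of disagreement, the summand $X$ of $A_j$ satisfies

$$\mathbb E[e^{\lambda X}\mid e_1,\dots,e_{t-1}]=1+\frac{2(\cosh\lambda-1)}{|C_t|}\le e^{3\lambda^2/K}.$$

In other rounds $X=0$. Hence (4) applies to $Y=\lambda A_j-3\lambda^2D_j/K$, with the prior $\pi\times\pi$. By (iii),

$$\mathbb EA_j\le\frac{9jM}\lambda+\frac{3\lambda\,\mathbb ED_j}K .$$

Optimizing over $\lambda\le1$ gives $\mathbb EA_j\le11\sqrt{jM\,\mathbb ED_j/K}+9jM$.

A round of disagreement is either bad or a mistake of one of the two levels. By (i), $\mathbb ED_j\le B+9\cdot2^{-j}\tau$. Since $\sum_j\sqrt{j2^{-j}}$ converges,

$$\sum_{j=1}^J\mathbb EA_j\le O\big(\sqrt{M\tau/K}\big)+11J^{3/2}\sqrt{MB/K}+9J^2M. \tag{6}$$

**The last level.** We now show that the extra penalties collected by $P^*$ in bad rounds pay for the middle term of (6).

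By (ii), the rounds that are not bad contribute at most $M/\ln2$ to $A_*$. Next fix a path $P$ and a code, and consider a $K$-round with $|P\cap C_t|\ge2$. Put $X=\mathbf 1\{e_t=f_t\}-\mathbf 1\{e_t\in P\}$.

If $f_t\notin P$, then $X=1$ on one link of the cut and $X=-1$ on at least two. If $f_t\in P$, then $X\le0$ always, and $X=-1$ on at least one link. In both cases

$$\mathbb E[(3/2)^X\mid e_1,\dots,e_{t-1}]\le1-\frac1{6|C_t|}\le e^{-1/(6K)}.$$

Let $Y$ be the sum of $X\ln(3/2)+1/(6K)$ over these rounds. Apply (4) to the pair formed by $P^*$ and the code of level $J$. The prior is the uniform law on $\mathcal P$ times $\pi$. By (iii), $\mathbb EY\le\ln N+(J+4)M$. It follows that

$$\mathbb EA_*\le3\ln N+3(J+5)M-0.4\,B/K. \tag{7}$$

Finally, $11J^{3/2}\sqrt{MB/K}\le0.4\,B/K+76J^3M$. Add (6) and (7), and use $M\le\ln N$. This proves Lemma 4. $\Box$

### 6.4 Summing over the scales

We have $\sum_K\tau_K=T$. Lemma 4 and the Cauchy–Schwarz inequality give, for every $T\ge2$,

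$$R_T\le O\big(\sqrt{Td^+}+\ln n\,\ln N\,\ln^3T\big).$$

Now let $T\ge n^4$. The second term is $O(n\ln^4T)$. The largest scale is at least $n$, so Lemma 1(b) gives $d^+\ge(\ln2)/(2n)$. Hence $\sqrt{Td^+}\ge\frac12nT^{1/8}$, and the first term absorbs the second. This completes the proof of Theorem 1. $\Box$

## 7 The special case of duplicated links

The player behind Theorem 1 comes from backward induction. We now give a practical one. It is Component Hedge [KWK10], with one copy of each link for each learning rate and a rate-weighted entropy, as in [CLW21]. Our addition is the use of Lemma 2(b). Put

$$\rho=\max_P\sum_{e\in P}\frac1{\kappa(P,e)}.$$

Let $T\ge2$. Replace each link by $I=\lceil\frac12\log_2T\rceil$ parallel copies that inherit its penalties. Give these copies the rates $\eta_a=2^{-1},\dots,2^{-I}$. Let $\Omega$ be the set of unit flows from $s$ to $z$ with entries in $[0,1]$, omitting copies that carry no such flow. Define

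$$D(u,x)=\sum_a\frac1{\eta_a}\Big(u_a\ln\frac{u_a}{x_a}-u_a+x_a\Big).$$

Start with $y^1_a=n^{-2}$. In round $t$ the player does the following.

1. Compute $x^t=\arg\min_{x\in\Omega}D(x,y^t)$.
2. Decompose $x^t$ into paths and cycles, and bet on the paths.
3. Set $y^{t+1}_a=x^t_a(1-\eta_a\ell^t_a)$.

**Theorem 3.** On every network this player has regret at most $9\sqrt{T\rho\ln n}+4n\ln n$. If every link has a parallel twin, then $d\ge\rho\ln2$. In that case, for $T\ge n^4$, the player is optimal within a factor $O(\sqrt{\ln n})$.

*Proof.* For $u\in\Omega$, the Pythagorean inequality for Bregman projections gives $D(u,x^t)\le D(u,y^t)$. Also $-\ln(1-\eta_a\ell)\le\eta_a(1+\eta_a)\ell$ for $0\le\ell\le1$. Therefore

$$D(u,y^{t+1})-D(u,y^t)\le\sum_a(1+\eta_a)u_a\ell^t_a-\sum_ax^t_a\ell^t_a.$$

Let $P$ be a shortest path for $L^T$. Let $u$ follow $P$, using the copy of rate $\eta_e$ for each $e\in P$. Sum over $t$, and use $\sum_a1/\eta_a\le4n\sqrt T$. The regret is at most

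$$\sum_{e\in P}\Big(\eta_eL^T_e+\frac{2\ln n}{\eta_e}\Big)+\frac{4\sqrt T}n .$$

Choose for $\eta_e$ the largest available rate not exceeding $\sqrt{2\ln n/L_e^T}$. The term of $e$ is then at most $3\sqrt{2L_e^T\ln n}+4\ln n$. By Lemma 2(b) and Cauchy–Schwarz, $\sum_{e\in P}\sqrt{L_e^T}\le\sqrt{T\rho}$. Since $\rho\ge1/n$, the regret bound follows.

For the second claim, take a path $P$ that attains $\rho$. For each $e\in P$ take a cut that attains $\kappa(P,e)$. Replacing links of $P$ by their twins does not change where these cuts are crossed. The cuts thus form a binary interdiction tree of value $\rho\ln2$. Now apply Theorem 1. $\Box$

## 8 Further examples

In this section $T\ge n^4$. Statements about Hedge refer to the limit $T\to\infty$.

**Example 1** *(Parallel links).* Here $n=k=N$ and $d=\ln N/N$. Theorem 1 recovers the rate of [KP16]. Since $\gamma=1$, Hedge is optimal up to a constant. $\Box$

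**Example 2** *(The grid).* Take the vertices $\{0,\dots,m\}^2$, with links pointing right and up, $s=(0,0)$ and $z=(m,m)$. For $j\le m$, the cut leaving $\{x+y<j\}$ has $2j$ links. Both directions are possible at each of the first $m$ steps, so $d\ge\sum_{j\le m}(\ln2)/(2j)$.

For the upper bound, suppose that a cut meets $P$ only in its $j$-th link, whose tail is $(x,y)$. The cut separates the part of $P$ before this link from the part after it.

From the first part we can go up along any column $0,\dots,x$, and then right along any row $y+1,\dots,m$, to reach the second part. This gives $\min(x+1,m-y)$ link-disjoint routes. Symmetrically there are $\min(y+1,m-x)$ such routes. The larger of these two numbers is at least $\frac12\min(j,2m+1-j)$.

A $K$-skeleton therefore lies among the first $2K$ and the last $2K$ links of its path. Hence $S_K\le2^{8K}$ and $d^+=O(\ln m)$. We conclude that

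$$R_T=\Theta\big(\sqrt{T\ln m}\big),\qquad R_T^{\rm H}\sim\sqrt{\tfrac T2\ln\tbinom{2m}m}=\Theta\big(\sqrt{Tm}\big).\qquad\Box$$

**Example 3** *(The complete directed graph on $m\ge6$ vertices).* A set of $j$ vertices is left by $j(m-j)$ links. Grow a path from $s$, each time using the cut around the vertices visited so far. This gives $d\ge\sum_{j\le m/2}\ln(m-j-1)/(jm)$.

Since $j(m-j)\ge\frac m2\min(j,m-j)$, a $K$-skeleton has at most $4K/m$ links. So $M_K/K=O(\ln m/m)$ on each of $O(\ln m)$ scales. Thus

$$R_T=\Theta\big(\ln m\sqrt{T/m}\big),\qquad R_T^{\rm H}=\Theta\big(\sqrt{T\ln m}\big).\qquad\Box$$

**Example 4** *(I.i.d. penalties do not suffice).* Against i.i.d. penalties with a known mean $y$, a player can lose $H(y)$ per round on average. Such an adversary therefore certifies only the lower bound $TH(y)-\mathbb EH(L^T)$. Let $R_T^{\rm iid}$ be the supremum of this quantity over all laws.

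Take vertices $s=u_0,u_1,\dots,u_r=v_r,\dots,v_1,v_0=z$, where $r\ge2$. For $1\le i\le r$ and $b\in\{0,1\}$, add new vertices $a_{ib},a'_{ib}$ and the links

$$u_{i-1}\to a_{ib}\to u_i,\qquad v_i\to a'_{ib}\to v_{i-1}.$$

Add a bundle of $r^2$ parallel links from each $a_{ib}$ to $a'_{ib}$, and $r$ direct links from $s$ to $z$. The network is acyclic and $n=\Theta(r^3)$.

Given choices $b_1,\dots,b_{i-1}$, use the cut leaving
$$\{u_0,\dots,u_{i-1}\}\cup\{a_{jb_j},a'_{jb_j}:j<i\}.$$
It has $r+2i\le3r$ links, and we branch on the two links $u_{i-1}\to a_{ib}$. A witness goes out through the vertices $a_{jb_j}$ and returns through the vertices $a'_{j,1-b_j}$. Hence $d\ge(\ln2)/3$ and $R_T=\Omega(\sqrt T)$.

Now fix a mean $y$ and consider its shortest paths. Their length is at most $1/r$, and any bundle link on them has length at most $r^{-2}$. Let $i$ be the least index, if there is one, such that shortest paths use both links into $u_i$ or both links out of $v_i$.

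In the first case, let $\delta$ denote distance from $s$, and let a shortest path use $v_i\to a'_{ib}$. Then

$$\delta(v_i)\le\delta(a'_{ib})\le\delta(a_{ib})+r^{-2}\le\delta(u_i)+r^{-2}.$$

The second case is symmetric. So the segment of any shortest path from $u_i$ to $v_i$ has length at most $r^{-2}$.

Define the *inner part* of a shortest path to be this segment if it has one, and otherwise its bundle link, if any. The rest is the *outer part*. By the minimality of $i$ there are at most $3r+4$ outer parts: $r$ direct links, at most $2r$ around bundles, and at most four others.

For a family $\mathcal S$ of link sets with $y(S)\le\mu$, we have

$$\mathbb E\max_{S\in\mathcal S}\big(Ty(S)-L^T(S)\big)\le\sqrt{2T\mu\ln|\mathcal S|},$$

because $\mathbb E\,e^{\lambda(y(S)-\ell(S))}\le e^{\lambda^2\mu/2}$ for $\lambda>0$. We apply this to the outer parts and to the inner parts. There are at most $N=e^{O(r)}$ of the latter. The best path in hindsight is shortest for $y$, except with probability exponentially small in $T$.

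If the law depends on $T$, pass to a subsequence along which the means converge, and use the shortest paths of the limit. We obtain

$$\limsup_{T\to\infty}R_T^{\rm iid}/\sqrt T=O\big(\sqrt{\ln r/r}\big).$$

Thus i.i.d. adversaries lose a factor $\Omega(n^{1/6}/\sqrt{\ln n})$. $\Box$

**Example 5** *(The minimax regret is hard to approximate).* Given a directed graph and distinct vertices $s,a,b,z$, it is NP-complete to decide whether there are vertex-disjoint paths from $s$ to $a$ and from $b$ to $z$ [FHW80].

Add a link from $s$ to $z$, duplicate all links, and let $h$ be their number. Then join $a$ to $b$ by a chain of $q$ duplicated links through new vertices.

If the disjoint paths exist, a simple path runs through the chain. The cuts around its initial segments give $d\ge q\ln2/(h+2)$. Otherwise no simple path from $s$ to $z$ uses the chain, so $N\le2^h$ and $d^+\le2h$.

By Theorem 1, the two cases are separated by a factor $\Omega(\sqrt q/h)$ in $R_T$. Fix $0<\epsilon<1/2$ and take $q=h^{\lceil2/\epsilon\rceil}$. It follows that approximating $R_{n^4}$ within a factor $n^{1/2-\epsilon}$ is NP-hard. The player of Section 7 is nevertheless near optimal on all these networks. $\Box$

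## 9 Conclusions

Under a unit penalty budget, the worst loss rate of Hedge depends on the network only through the minimum cut. For $k\ge2$, its asymptotic regret depends only on the minimum cut and the number of paths. The minimax regret is governed by the interdiction dimension, and can be polynomially smaller. An exactly optimal adversary hits random links of adaptively chosen cuts, and a near optimal one walks down an interdiction tree.

Three points remain open. We do not know whether the logarithmic factor in Theorem 1 can be removed for all networks. We have not characterized the minimax regret for games shorter than $n^4$ rounds. We also do not know whether an efficient player can be near optimal on every network.
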